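# The price of result distribution invariance in variable-reward hierarchical reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Hierarchical reinforcement learning optimizes and reuses subtasks without regard to their callers. This is justified under *result distribution invariance* (RDI), the condition that no subtask can influence the distribution of its terminal state. Mehta et al. (2008) ask whether RDI can always be enforced by designing the hierarchy appropriately. We bound the cost of doing so for tabular hierarchies with exact models. Consider a hierarchy of size $s$ with bounded rewards, whose subtasks have at most $e$ terminal states and make at most $L$ decisions per call in expectation. Let $H$ bound the expected subtask durations and the diameter of the root. We construct one randomized RDI hierarchy of size $(sLH/\gamma)^{O(e)}$ that is $\gamma$-optimal for all reward weights. For $e\le 2$ its size is polynomial in $s$, $L$, $1/\gamma$ and $\log H$. Our main result is that size $H^{\Omega(e)}$ can be necessary for every $e\ge 3$. In particular, we exhibit hierarchies with three terminal states per subtask that earn nearly the maximum reward on every task of a distribution, while every RDI hierarchy below size $2^{s^{\Omega(1)}}$ earns nearly nothing on almost all of these tasks. The lower bound needs no complexity assumption.

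**Keywords** Hierarchical reinforcement learning · Transfer learning · Average-reward learning · Extended formulations

## 1 Introduction

In variable-reward transfer learning, an agent faces a family of Semi-Markov Decision Processes (SMDPs) with common dynamics. Their rewards are linear combinations of common features, and the weights change from task to task. Mehta et al. (2008) use a single task hierarchy for the whole family and reuse its subtasks across weights. Two benefits of their method rest on RDI. Optimizing each subtask separately gives the best policy in the hierarchy, and the learned transition models of the subtasks remain valid when the weights change.

In their real-time strategy domain, they obtain RDI by giving the Harvest subtask its destination as a parameter. Their footnote 5 asks whether a suitable design can always enforce RDI. Read literally, the question has a trivial answer, since the flat hierarchy satisfies RDI vacuously. But the flat hierarchy can be exponentially larger than the one it replaces. We therefore ask how large an RDI hierarchy must be to perform as well as a given hierarchy across the family.

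We study tabular hierarchies with exact models, bounded rewards and a communicating root, and we let the redesign toss coins. The answer depends on the number $e$ of terminal states per subtask. In the notation of the abstract, it is as follows.

| Terminal states | Worst-case size of a $\gamma$-optimal RDI hierarchy |
|---|---|
| $e=1$ | at most $s$, since RDI already holds |
| $e=2$ | polynomial in $s$, $L$, $1/\gamma$ and $\log H$ |
| $e\ge3$ | at most $(sLH/\gamma)^{O(e)}$, and at least $H^{\Omega(e)}$ for every fixed $\gamma<1$ |

A hierarchy whose subtasks call their children twice can run for a time exponential in its depth. The change from $\log H$ to $H$ is thus a change from polynomial to exponential size. With three terminal states, enforcing RDI can cost a fixed power of the number of flat states, although the original hierarchy is polylogarithmic in that number.

The idea behind the lower bound is that a distribution on three states has two degrees of freedom, enough to carry a number and its square. A chain of subtasks can use this to compare two long strings held on the call stack. The resulting signal is exponentially faint, but a recursive best-of-three contest amplifies it. An RDI hierarchy, in contrast, is described by a linear program of its own size, and small linear programs cannot enforce this kind of global consistency.

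Sect. 2 defines the redesign problem. Sect. 3 gives the redesign algorithm and its analysis, and Sect. 4 proves the lower bound. We review earlier work in Sect. 5 and close with open problems in Sect. 6.

## 2 The hierarchy redesign problem

We first describe the hierarchies that we consider, and then show what RDI implies about their gain vectors.

### 2.1 Task hierarchies

In a variable-reward family $\mathcal F$, each state-action pair has a feature vector $\mathbf f\in\{0,1\}^n$ and an expected duration $T\ge1$. Under weights $\mathbf w$ its reward is $\mathbf w\cdot\mathbf f$. The *gain vector* $\boldsymbol\rho$ of a policy is the long-run rate at which it collects features, and its *gain* is $\mathbf w\cdot\boldsymbol\rho$. A policy is *$\gamma$-optimal* if its gain is within $\gamma$ of the best possible. We write $K(\mathcal F)$ for the convex hull of the gain vectors of stationary policies.

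**Definition 1** A *task hierarchy* is a finite acyclic graph of subtasks with a root. Subtask $i$ has a finite set $X_i$ of abstract states. Those in $G_i\subseteq X_i$ are *terminal*, and the others are *active*. The root has no terminal states. Each active state offers a finite nonempty set of *choices*, of the following kinds:

- a *primitive action*, with its features, its duration and a next-state distribution on $X_i$;
- a *call*, with a child $j$, an active start state in $X_j$ and a return map $G_j\to X_i$;
- a *coin toss*, with a next-state distribution on $X_i$.

Calls and coin tosses have no features or duration of their own. Under every policy, with probability 1, every call terminates and infinitely many primitive actions are executed. The *size* of the hierarchy is its total number of abstract states and choices.

A *policy* may randomize and may depend on the whole history. A *hierarchical policy* may randomize, but depends only on the current subtask and its abstract state.

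A hierarchy without coin tosses *defines* a family. The states of this family are the reachable call stacks. An action is a sequence of calls followed by one primitive action and the returns that it triggers.

### 2.2 Result distribution invariance

**Definition 2** A hierarchy satisfies *RDI* if, from each active state of each non-root subtask, all policies give the same distribution of the terminal state.

Under RDI, each choice $c$ leaves the subtask that makes it in a state $x$ with a probability $P_c(x)$ that does not depend on the policy. These are the models in the Bellman equations (18)–(21) of Mehta et al. (2008). Conversely, any such table for a child can be expressed as a call followed by a coin toss.

**Definition 3** A hierarchy is *sound* for $\mathcal F$ if the gain vector of each of its hierarchical policies, from each root state, lies in $K(\mathcal F)$.

A hierarchy whose tables correctly model its execution in $\mathcal F$ is sound. Soundness is all that our lower bound requires of an RDI hierarchy. Its subtasks may have loops and any number of terminal states, and they need not resemble the original ones.

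**Lemma 1** *In an RDI hierarchy, let $Q$ be the convex hull of the gain vectors of hierarchical policies, over all starting root states. There is a matrix $A$, with one column per choice, such that*

$$Q=\Big\{\sum_c\nu_c\mathbf f_c\ :\ \nu\ge0,\ A\nu=0,\ \sum_c\nu_cT_c=1\Big\}.$$

*Proof* Write $\nu(x)$ for the sum of $\nu_c$ over the choices at $x$. Let $A\nu=0$ be the following equations, one for each active state:

$$\nu(x)=\sum_c\nu_cP_c(x)+\sum_{\text{calls }c\text{ with start state }x}\nu_c .$$

Every $\nu\ge0$ has the form $\nu_c=\nu(x)\pi(c\mid x)$ for some hierarchical policy $\pi$. Fix $\pi$. The equations at the root say that $\nu(\cdot)$ is a stationary measure of the root's Markov chain.

Take the other subtasks with parents before children. The equations of each read $\nu=\nu P^\pi+\text{inflow}$, and $I-P^\pi$ is invertible because the subtask terminates. Their unique solution is the expected number of visits generated when each root state $x$ makes $\nu(x)$ choices. Hence $\sum_c\nu_c\mathbf f_c$ and $\sum_c\nu_cT_c$ are the expected features and time so generated.

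Stationary measures are the nonnegative combinations of the stationary distributions of the recurrent classes. The normalized solutions for $\pi$ therefore give exactly the convex combinations of the gain vectors of its recurrent classes. The displayed set is the union of these sets over $\pi$ and is convex, so it equals $Q$. □

## 3 Enforcing RDI

In this section, we give each subtask a promised result distribution as a parameter, and show that few promises are needed.

**Theorem 1** *Let $\mathcal F$ be defined by a hierarchy of size $s$ without coin tosses. Let $L\ge1$ and $H\ge2$ be integers, and assume the following.*

1. *Each non-root subtask has at most $e$ terminal states.*
2. *From any state and under any policy, each non-root subtask makes at most $L$ choices of its own and lasts at most $H$, both in expectation.*
3. *Each root state can be reached from each other in expected time at most $H$.*

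*For $0<\gamma\le1$ there is an RDI hierarchy, sound for $\mathcal F$, that has a $\gamma$-optimal hierarchical policy for every $\mathbf w$ whose rewards lie in $[-1,1]$. Its size is $(sLH/\gamma)^{O(e)}$. If $e\le2$, its size is polynomial in $s$, $L$, $1/\gamma$ and $\log H$.*

### 3.1 Merging routines

A *routine* is a subtask with a designated start state such that it and its descendants satisfy RDI. Let $G$ be the terminal set of the subtask being redesigned. A routine may end in $G$ or in other states, which we call *pending*. Its *result vector* $p_o\in\mathbb R^G$ lists its probabilities of ending in the states of $G$.

A *menu* is a finite set of routines that agree on the probability of each pending state, and whose expected durations lie in $[1,H]$ under all policies. The result vectors in a menu all have the same coordinate sum.

Fix $\mathbf w$ with rewards in $[-1,1]$. For a price of time $\kappa$, let $U_o(\kappa)$ be the maximum of $\mathrm E[\text{reward}-\kappa\cdot\text{time}]$ over the policies of $o$. For terminal values $\lambda\in\mathbb R^G$, put

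$$\operatorname{val}(\mathcal M;\lambda,\kappa)=\max_{o\in\mathcal M}\big(U_o(\kappa)+\lambda\cdot p_o\big).$$

Since durations are at least 1,

$$\operatorname{val}(\mathcal M;\lambda,\kappa-a)\ge\operatorname{val}(\mathcal M;\lambda,\kappa)+a\qquad(a\ge0).\tag{1}$$

**Lemma 2** *Let $0<\eta\le1\le\Lambda$. Each menu $\mathcal M$ can be converted, independently of $\mathbf w$, into a menu $\operatorname{Merge}(\mathcal M)$ of at most $N$ routines, each of which chooses a coin toss and then calls a member of $\mathcal M$. Whenever $\|\lambda\|_\infty\le\Lambda$ and $-2\le\kappa-11\eta\le\kappa\le2$,*

$$\operatorname{val}(\operatorname{Merge}(\mathcal M);\lambda,\kappa-11\eta)\ge\operatorname{val}(\mathcal M;\lambda,\kappa).$$

*In general $N\le(2\lceil e\Lambda/\eta\rceil+1)^e\log_2(2H)$. For $e\le2$ one can take $N=O(\eta^{-1}\log(2\Lambda/\eta)\log H)$.*

*Proof* Let $\tau_o$ be the least expected duration of $o$. Divide the routines into at most $\log_2(2H)$ classes according to $\lfloor\log_2\tau_o\rfloor$.

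A *version* of $o$ is a lottery that runs $o$, except that with probability at most $\eta$ it runs a *helper* from the same class. We give each $o$ one or two versions so that, for every admissible $\lambda$, one of them has a result vector $p$ with

$$\lambda\cdot p\ge\lambda\cdot p_o-2\eta.\tag{2}$$

Note that (2) is automatic when the helper probability is at most $\eta/\Lambda$.

*General $e$.* The result vectors of a class span an affine space of dimension less than $e$. Choose helpers $o_i$ whose vectors span a simplex of maximum volume in that space. Then $p_o=\sum_i\beta_ip_{o_i}$ with $\sum_i\beta_i=1$. Each $|\beta_i|$ is a ratio of volumes, and so is at most 1.

Put $R=\lceil e\Lambda/\eta\rceil$. Give weight $R$ to $o$ and weight $\lceil R\beta_i\rceil-R\beta_i$ to $o_i$, and normalize. The helper probability is at most $e/R\le\eta/\Lambda$. The result vector is

$$\sum_i\lceil R\beta_i\rceil p_{o_i}\Big/\sum_i\lceil R\beta_i\rceil,$$

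which takes at most $(2R+1)^e$ values in the class.

*The case $e\le2$.* The result vectors of a class lie on a segment whose endpoints belong to routines $a$ and $b$ of the class. If the segment is a point, each routine is its own version. Otherwise write $p_o=(1-u)p_a+up_b$, and use the grid of numbers $u'$ with

$$\frac{u'}{1-u'}=(1+\eta)^i,\qquad i\in\mathbb Z,\quad|i|\le\lceil\log_{1+\eta}(\Lambda/\eta)\rceil .$$

Suppose that $u$ lies between adjacent grid points $u^-$ and $u^+$. Running $a$ with probability $1-u^-/u$ moves it to $u^-$. Running $b$ with probability $1-(1-u^+)/(1-u)$ moves it to $u^+$. Both probabilities are at most $\eta$. Since $\lambda\cdot p$ is affine in $u$, one of these two versions satisfies (2).

If $u$ is at or below the smallest grid point, running $b$ with a probability of at most $\eta/\Lambda$ moves it to that point. The upper end is symmetric. The grid has $O(\eta^{-1}\log(2\Lambda/\eta))$ points.

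*The new menu.* For each result vector that occurs, create one routine that chooses among the versions with that vector. This routine satisfies RDI.

Take a policy attaining $U_o(\kappa)$, and let $\bar T\ge\tau_o\ge1$ be its expected duration. At price $\kappa-11\eta$ its value is $U_o(\kappa)+11\eta\bar T$, and this is at most $3\bar T$. The fastest policy of a helper lasts at most $2\bar T$, so its value is at least $-6\bar T$. Each version of $o$ therefore has value at least

$$U_o(\kappa)+11\eta\bar T-9\eta\bar T\ge U_o(\kappa)+2\eta .$$

Adding (2) completes the proof. □

### 3.2 Algorithm description

Number the non-root subtasks $1,2,\dots$ with children before parents, and set

$$\Lambda=2Hs,\qquad t^*=2L\lceil\log_2(10\Lambda s/\gamma)\rceil,\qquad\eta=\frac{\gamma}{22s(s+1)t^*}.$$

Algorithm 1 builds a menu $\mathcal M(x)$ for each active non-root state. A *move* at $x$ is either a primitive action at $x$ or, for a call at $x$ with start state $x'$, a member of $\mathcal M(x')$ followed by the return map. Each move is a routine with a fixed next-state distribution.

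**Algorithm 1** Redesign

1. For each non-root subtask in order, with active states $x_1,\dots,x_r$:
   1. For each active $x$, let $\mathcal M_0(x)$ contain one routine. It runs the original subtask from $x$, with one fixed choice at every state of it and its descendants.
   2. For $t=0,\dots,t^*-1$ and each active $x$:
      - For each move at $x$, let $\mathcal N_0$ contain just this move, with $x_1,\dots,x_r$ pending. For $k=1,\dots,r$, let $\mathcal N_k$ be the Merge of all routines "run $o\in\mathcal N_{k-1}$, and if it ends in $x_k$, run $o'\in\mathcal M_t(x_k)$".
      - Let $\mathcal M_{t+1}(x)$ be the Merge of the union of the menus $\mathcal N_r$ over the moves at $x$.
   3. Put $\mathcal M(x)=\mathcal M_{t^*}(x)$ for each active $x$.
2. Keep the states of the root, and replace its choices by its moves.

The output does not depend on $\mathbf w$ and satisfies RDI. Its policies are policies of $\mathcal F$ with some memory and randomization, so it is sound. Every routine executes an initial part of an original subtask, including at least one primitive action. Its expected duration thus lies in $[1,H]$, as a menu requires.

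### 3.3 Theoretical analysis

*Proof of Theorem 1* There are at most $st^*$ pairs $(x,t)$, and each has at most $sN$ moves. Each move needs at most $s$ merges of $N^2$ routines. The size is therefore polynomial in $s$, $t^*$ and $N$, and Lemma 2 gives both size bounds.

Fix $\mathbf w$ and let $\rho\in[-1,1]$ be the optimal gain. For a state $x$ of an original non-root subtask, let $V_x(\lambda)$ be the maximum over all policies of

$$\mathrm E[\text{reward}-\rho\cdot\text{time}+\lambda(\text{terminal state})].$$

Then $|V_x(\lambda)|\le\|\lambda\|_\infty+2H$. We claim that for each active $x\in X_i$,

$$\operatorname{val}(\mathcal M(x);\lambda,\rho-i\gamma/s)\ge V_x(\lambda)\quad\text{whenever }\|\lambda\|_\infty\le2H(s+1-i).\tag{3}$$

We use induction on $i$. Fix such a $\lambda$ and put $\kappa=\rho-(i-1)\gamma/s$. Consider an optimal first choice at $x$. If it is a call, give each terminal state of the child the value $V_y(\lambda)$ of the state $y$ to which it returns. These values are within the child's range in (3). Hence, whether the choice is a call or a primitive action, some move $o$ at $x$, with next-state distribution $\mu$, satisfies

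$$U_o(\kappa)+\sum_y\mu(y)V_y(\lambda)\ge V_x(\lambda).\tag{4}$$

Let $\psi_t(x)$ be the largest probability, over all policies, that subtask $i$ started at $x$ is still active after $t$ choices. We show that

$$\operatorname{val}\big(\mathcal M_t(x);\lambda,\kappa-11\eta(s+1)t\big)\ge V_x(\lambda)-5\Lambda\psi_t(x).\tag{5}$$

For $t=0$, the value and $V_x(\lambda)$ differ by at most $5H+2\Lambda\le5\Lambda$. For the step from $t$ to $t+1$, follow the move in (4). At any price, the menu that is merged into $\mathcal N_k$ has value

$$\operatorname{val}(\mathcal N_{k-1})+\mu(x_k)\operatorname{val}(\mathcal M_t(x_k)).$$

By Lemma 2, each of the at most $s+1$ merges is paid for by lowering the price by $11\eta$. By (1), lowering the price never lowers a value. Now (4) and the inequality $\sum_k\mu(x_k)\psi_t(x_k)\le\psi_{t+1}(x)$ give (5) for $t+1$. All prices used lie in $[\rho-\gamma,\rho]\subseteq[-2,2]$.

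Markov's inequality gives $\psi_{2L}\le1/2$ at every state, so $5\Lambda\psi_{t^*}\le\gamma/(2s)$. Also $11\eta(s+1)t^*=\gamma/(2s)$. Applying (1) with $a=\gamma/(2s)$ to (5) proves (3).

It remains to treat the root. Regard a root choice, together with a deterministic stack-dependent policy for carrying it out, as a single action. This gives a finite communicating SMDP on the root states. It has a bias function $h$ with

$$h(x)=\max\mathrm E[\text{reward}-\rho\cdot\text{time}+h(\text{next state})]$$

(Puterman 1994). Assumption 3 gives $h(x)\ge h(y)-2H$ for all $x,y$, so we may take $\|h\|_\infty\le2H$. By (3), each root state $x$ has a move $o$ with

$$U_o(\rho-\gamma)+\sum_y\mu(y)h(y)\ge h(x).$$

Under RDI, a single hierarchical policy attains all the values $U_o(\rho-\gamma)$. It is found by solving the new subtasks from the bottom up as ordinary total-reward problems. Summing the last inequality along a trajectory shows that this policy, with the selected root moves, has gain at least $\rho-\gamma$. □

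## 4 A family that resists redesign

We now show that the dependence on $H$ in Theorem 1 cannot be avoided once subtasks have three terminal states.

**Theorem 2** *For every $0<\varepsilon<1/2$ there are positive constants $c$, $C$ and $m_0$ with the following property. For all positive integers $k,r$ with $m=kr\ge m_0$, there are a family $\mathcal F$ and a distribution $D$ on $\{0,1\}^n$, giving rewards in $\{0,1\}$, such that:*

1. *$\mathcal F$ is defined by a hierarchy that satisfies the assumptions of Theorem 1 with $e=3k$, with $n,s,L\le m^C$ and with $H\le m^{Cr}$. For every $\mathbf w$ in the support of $D$, it has a hierarchical policy of gain at least $1-\varepsilon$.*
2. *An RDI hierarchy of size $s'$ that is sound for $\mathcal F$ has a hierarchical policy of gain at least $\varepsilon$ with probability at most $s'm^{-cm}$ over $\mathbf w\sim D$.*

Throughout this section, implicit constants may depend on $\varepsilon$, and $m$ is sufficiently large.

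### 4.1 The domain

Let $b=\lceil C_0\log_2m\rceil$, where $C_0$ is the constant of Fact 1 below, and let $q=2^{b+1}$. Strings have length $m$ and symbols in $\{0,\dots,q-1\}$. Their positions are divided into $k$ blocks of length $r$. Let $\langle x\rangle_j\in[0,1)$ be block $j$ of $x$, read as a base-$q$ fraction.

There is one feature $(I,u)$ for each set $I$ of three positions and each assignment $u$ of symbols to $I$. Thus $n=\binom m3q^3$. For a string $z$, let $\mathbf w^z$ be 1 on the features $(I,z_I)$ and 0 elsewhere. The distribution $D$ chooses $z$ uniformly.

The agent plays a sequence of *games*. In each game it writes a string $x$ into cells $1,\dots,m$ and is shown a random $I$. It then writes a string $y$ into cells $m+1,\dots,2m$ and collects the feature $(I,y_I)$. We call the game *honest* if $x=y$.

The subtasks are listed below. Every primitive action except the rest takes unit time, and only Work produces features.

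- **Cell$_l$**, for $1\le l\le2m$, writes a symbol of its choice into cell $l$, calls Cell$_{l+1}$ (Work if $l=2m$), and erases cell $l$. Writing cell $m$ also draws $I$ uniformly and puts it on a *note*. Writing cell $m+i$ with $i\in I$ also copies the symbol to the note.
- **Work** takes $B$ steps, each producing the feature on the note. The last step clears the note and draws a *token* $(j,\tau)$ uniformly from $\{1,\dots,k\}\times\{1,2,3\}$.
- **Match$_0$** calls Cell$_1$ and then, in one step, replaces the token by a result. The game is lost with probability 1 if $\tau=2$, and with probability $1/4$ otherwise.
- **Match$_l$**, for $1\le l\le d$, calls Match$_{l-1}$ until one result has occurred twice, and returns that result. It takes one step after each call to record the score.
- **Root** calls Match$_d$, rests for time $Z$, and starts again. We call this cycle an *episode*.

Erasing a cell changes the token $(j,\tau)$ only if the cell holds a symbol of block $j$ of $x$ or $y$. In that case, let $\Delta\in[-1,1]$ be the symbol's signed contribution to $\langle x\rangle_j-\langle y\rangle_j$. Let $i$ be the number of cells of block $j$ already erased, which is determined by the cell's index. Put $\theta=1/16$ and $\varphi_a(\tau)=\mathbf 1[\tau=a]-1/3$. The token becomes $(j,\tau')$, where

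$$\begin{aligned}\Pr(\tau'=1)&=\tfrac13+\theta\big(\varphi_1(\tau)+\theta^i\Delta\big),\\ \Pr(\tau'=2)&=\tfrac13+\theta\big(\varphi_2(\tau)+2\Delta\varphi_1(\tau)+\theta^i\Delta^2\big).\end{aligned}\tag{6}$$

The two deviations from $1/3$ total at most $14\theta/3<1/3$ in absolute value, so (6) defines a distribution.

Finally, we set

$$\delta=\frac\varepsilon{16},\qquad\zeta=\frac{\delta}{2m^3},\qquad\xi=\frac{(16q)^{-2r}}{2k},\qquad B=\Big\lceil\frac{14m}\varepsilon\Big\rceil,\qquad Z=\frac{\varepsilon B}2\Big(\frac52\Big)^d,$$

where $d$ is the least integer with $2(4/5)^d\le\varepsilon\xi\zeta$. Thus $d=O(r\log m)$.

The abstract state of Cell$_l$ consists of its own cell, the note and the token. At termination only the token is present, so there are $3k$ terminal states. The same holds for Work, and each Match has two. It follows that $n,s,L\le m^{O(1)}$.

An episode contains at most $3^d$ games and at most two recording steps per game. Apart from the rest, it therefore takes at most $B+7m$ time per game. Hence $H\le m^{O(r)}$.

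### 4.2 The gain vectors of the domain

Let $v(x)$ be the vector with entry $1/\binom m3$ at each feature $(I,x_I)$ and 0 elsewhere. Let $P$ be the convex hull of $0$ and all the vectors $v(x)$.

**Lemma 3** *The hierarchical policy that always writes $x=y=z$ has gain at least $1-\varepsilon$ under $\mathbf w^z$. Every vector in $K(\mathcal F)$ is within $\ell_1$ distance $\zeta$ of $P$.*

*Proof* All decisions in a game are made before its token is drawn. Condition on these decisions, on the earlier history and on $j$. Suppose that $i$ cells of block $j$ have been erased, and that their contributions sum to $u$. By (6) and induction,

$$\mathrm E\,\varphi_1(\tau)=\theta^iu,\qquad\mathrm E\,\varphi_2(\tau)=\theta^iu^2 .$$

After averaging over $j$, the probability of losing the game is

$$\frac14+\frac34\Pr(\tau=2)=\frac12+\frac{3\theta^{2r}}{4k}\sum_j\big(\langle x\rangle_j-\langle y\rangle_j\big)^2 .$$

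This is exactly $1/2$ for an honest game, and at least $1/2+\xi$ otherwise.

Under honest play, each Match$_l$ with $l\ge1$ makes $5/2$ calls in expectation. An episode therefore has $(5/2)^d$ games in expectation, and each earns $B$ when $x=y=z$. The gain is at least $B/(B+7m+\varepsilon B/2)\ge1-\varepsilon$.

Now take any policy. Let $\Phi$ be the probability that Match$_d$ would be lost, given the current scores, if all remaining games were fair. It starts at $1/2$ and never exceeds 1. Before a game, $\Phi=(\Phi^++\Phi^-)/2$, where $\Phi^+$ and $\Phi^-$ are its values after a loss and after a win.

The difference $\Phi^+-\Phi^-$ is a product over the $d$ open matches. Each factor is the probability that the current submatch decides its parent, which is 1 at score 1–1 and $1/2$ at the other scores. Hence $\Phi^+-\Phi^-\ge2^{-d}$. In expectation, an honest game leaves $\Phi$ unchanged and a dishonest game raises it by at least $2^{-d}\xi$. It follows that

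$$\mathrm E[\text{dishonest games per episode}]\le2^{d-1}/\xi.\tag{7}$$

The gain vector of a stationary policy is the expected feature total of an episode divided by its expected duration. Replace each collected feature $(I,y_I)$ by $(I,x_I)$. Since $I$ is drawn after $x$ is chosen, a game then contributes $Bv(x)$ in conditional expectation. Each game lasts at least $B$, so the modified ratio lies in $P$.

The replacement affects only dishonest games, each by at most $2B$ in $\ell_1$ norm. By (7), the ratio changes by at most $B2^d/(\xi Z)=2(4/5)^d/(\varepsilon\xi)\le\zeta$. The bound is preserved by convex combinations. □

This proves part 1 of Theorem 2.

### 4.3 Theoretical analysis

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. For $f\ge0$ on $\{\pm1\}^m$, let $\deg_+f$ be the least $t$ such that $f$ is a sum of nonnegative functions of at most $t$ variables each. We use two published results.

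**Fact 1** (Kothari et al. 2022; Theorem 1.7 of the arXiv version) *There are constants $c_0,C_0>0$ and, for each $b$, a function $g:\{0,1\}^b\times\{0,1\}^b\to\{\pm1\}$ with the following property. If $f:\{\pm1\}^m\to\mathbb R_{\ge0}$ has mean 1 and $b\ge C_0\log_2m$, then the matrix with entries $f(g(a_1,z_1),\dots,g(a_m,z_m))$, with rows $a$ and columns $z$, has nonnegative rank at least*

$$2^{\,c_0b\,(\deg_+(f+1/m)-8\deg f)}.$$

**Fact 2** (Grigoriev 2001; Schoenebeck 2008) *For each $\delta>0$ there is $\beta>0$ such that the following holds for all large $m$. There is a function $F$ on $\{\pm1\}^m$, an average of signed products of three distinct variables, with $\max F\le\delta$. There is also a linear functional $\tilde{\mathrm E}$ with $\tilde{\mathrm E}1=\tilde{\mathrm E}F=1$ that is nonnegative on all nonnegative functions of at most $\beta m$ variables.*

*Proof of Theorem 2, part 2* We show that a successful RDI hierarchy gives a small factorization of a matrix of large nonnegative rank.

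*Step 1: the matrix.* Take $F$ from Fact 2, and let $F_I\in[-1,1]$ be its coefficient on the monomial indexed by $I$. The function $f=1-4F$ is nonnegative and has mean 1 and degree 3. Since $\tilde{\mathrm E}(f+1/m)<0$, we have $\deg_+(f+1/m)>\beta m$.

Identify the $q$ symbols with the pairs $(u',\pm)$, where $u'\in\{0,1\}^b$. Extend $g$ by $g(a_i,(u',\pm))=\pm g(a_i,u')$, so that $g(a_i,\cdot)$ sums to zero over the symbols. For a string $z$, put $F_a(z)=F(g(a_1,z_1),\dots,g(a_m,z_m))$. The matrix

$$M(a,z)=1-4F_a(z)$$

contains the matrix of Fact 1, so its nonnegative rank is $m^{\Omega(m)}$.

Define $\ell_a\in\mathbb R^n$ by $\ell_a(I,u)=\binom m3F_I\prod_{i\in I}g(a_i,u_i)$. Then $\ell_a\cdot v(z)=F_a(z)\le\delta$ and $\|\ell_a\|_\infty\le m^3$. Consequently,

$$\ell_a\cdot\boldsymbol\rho\le3\delta/2\quad\text{for all }\boldsymbol\rho\text{ within }\ell_1\text{ distance }\zeta\text{ of }P.\tag{8}$$

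*Step 2: symmetrization.* Take a sound RDI hierarchy of size $s'$, and let $Q\subseteq K(\mathcal F)$ be as in Lemma 1. Call $z$ *good* if some vector $\boldsymbol\rho(z)\in Q$ has $\mathbf w^z\cdot\boldsymbol\rho(z)\ge\varepsilon$, and fix one such vector. Let $\alpha$ be the fraction of good strings. We may assume that $\alpha>0$.

Let $\Gamma$ be the group generated by permutations of the positions and by relabelings of the symbols at any one position. It acts on strings and on features, and it preserves $P$ and the $\ell_1$ norm. For any $z$ and a uniform $\sigma\in\Gamma$, the string $\sigma^{-1}z$ is good with probability $\alpha$. Define

$$\mu(z)=\mathrm E_\sigma\big[\,\sigma\boldsymbol\rho(\sigma^{-1}z)\ \big|\ \sigma^{-1}z\text{ is good}\,\big].$$

Then $\mu(\sigma z)=\sigma\mu(z)$ for all $\sigma\in\Gamma$.

For $j=0,1,2,3$, the stabilizer of $z$ acts transitively on the features that disagree with $z$ in exactly $j$ positions. Thus $\mu(z)$ is constant on these features, and its total mass $\mu_j$ on them does not depend on $z$. We have $\mu_j\ge0$ and $\sum_j\mu_j\le1$, because the domain produces at most one feature per unit time. Also $\mu_0=\mathbf w^z\cdot\mu(z)\ge\varepsilon$.

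The average of $g(a_i,u)$ over the symbols $u\ne z_i$ is $-g(a_i,z_i)/(q-1)$. Therefore

$$\ell_a\cdot\mu(z)=\omega F_a(z),\qquad\omega=\sum_{j=0}^3\mu_j\Big(\frac{-1}{q-1}\Big)^j\ge\varepsilon-\frac1{q-1}\ge\frac\varepsilon2.\tag{9}$$

*Step 3: few symmetries suffice.* Put $J_0=\lceil(n/\zeta)^2\ln(8nq^m)\rceil$ and $J=\lceil2J_0/\alpha\rceil$. Draw $\sigma_1,\dots,\sigma_J$ independently and uniformly from $\Gamma$. Let $\hat\mu(z)$ be the average of $\sigma_i\boldsymbol\rho(\sigma_i^{-1}z)$ over the indices $i$ for which $\sigma_i^{-1}z$ is good.

For a fixed $z$, Chernoff's bound shows that there are at least $J_0$ such indices, except with probability $\exp(-J_0/4)$. Given these indices, the averaged vectors are independent, have mean $\mu(z)$ and have entries in $[0,1]$. By Hoeffding's inequality, a given coordinate errs by more than $\zeta/n$ with probability at most $2\exp(-2J_0\zeta^2/n^2)$.

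Summed over all coordinates and all $q^m$ strings, these failure probabilities total less than 1. We can therefore fix $\sigma_1,\dots,\sigma_J$ so that

$$\|\mu(z)-\hat\mu(z)\|_1\le\zeta\quad\text{for every }z.\tag{10}$$

*Step 4: factorization.* By Lemma 3 and (8), $\ell_a\cdot\sigma_i\boldsymbol\rho\le3\delta/2$ for all $\boldsymbol\rho\in Q$. Apply linear programming duality to the description of $Q$ in Lemma 1. It gives a nonnegative vector $\chi(a,i)$, with one entry per choice, such that

$$\frac{3\delta}2-\ell_a\cdot\sigma_i\sum_c\nu_c\mathbf f_c=\chi(a,i)\cdot\nu\quad\text{for every feasible }\nu.$$

(A nonnegative constant term is absorbed using $\sum_c\nu_cT_c=1$.) Now $\hat\mu(z)$ is an average of such points, and its weights and flows $\nu$ depend only on $z$ and $i$. Hence the matrix

$$M_1(a,z)=3\delta/2-\ell_a\cdot\hat\mu(z)$$

has nonnegative rank at most $Js'$.

By (10), $\mu(z)-\hat\mu(z)$ is a convex combination of the $2n$ signed coordinate vectors of length $\zeta$. The inner product of $\ell_a$ with each of these is at most $m^3\zeta=\delta/2$. Hence

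$$M_2(a,z)=\delta/2-\ell_a\cdot(\mu(z)-\hat\mu(z))$$

has nonnegative rank at most $2n$. By (9),

$$\frac\omega4M=M_1+M_2+\Big(\frac\omega4-2\delta\Big),$$

and the last term is a nonnegative constant. It follows that

$$m^{\Omega(m)}\le Js'+2n+1\le m^{O(1)}s'/\alpha .$$

Thus $\alpha\le s'm^{-cm}$ for a suitable $c>0$. □

**Corollary 1** *Fix $0<\gamma<1$, and take the families of Theorem 2 with $\varepsilon=(1-\gamma)/3$. A sound RDI hierarchy that has a $\gamma$-optimal hierarchical policy with probability at least $1/2$ over $D$ has size $H^{\Omega(e)}$, and also size $2^{s^{\Omega(1)}}$. For $e=3$, its size is $|S|^{\Omega(1)}$, where $S$ is the flat state space, although $s=(\log|S|)^{O(1)}$.*

*Proof* A $\gamma$-optimal policy has gain at least $1-\varepsilon-\gamma>\varepsilon$, so $s'\ge m^{ckr}/2$. Compare this with $H\le m^{Cr}$, $e=3k$ and $s\le m^C$. A flat state is determined by the cells, the scores and a further $O(\log m)$ bits, so $|S|=m^{\Theta(m)}$. □

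On these families, Theorem 1 gives size $m^{O(kr)}$. The two theorems therefore agree up to the constant in the exponent. Taking $r=1$ shows that the blow-up can occur at a polynomial horizon if many terminal states are allowed. For fixed $e$ and polynomial $L$, Theorem 1 shows that the long episodes in our example are unavoidable.

The subtasks of the example are in fact highly reusable. Each Cell needs only $q$ local policies to serve all $q^m$ tasks. The blow-up comes entirely from insisting on RDI together with correct models.

## 5 Related work

RDI is due to Seri and Tadepalli (2002), who built on the MAXQ framework and the abstraction conditions of Dietterich (2000). Mehta et al. (2008) used it for transfer and posed the design question. We know of no published bound on the size needed to enforce it.

Hauskrecht et al. (1998) and Parr (1998) handle a region with several exits by storing policies for different vectors of exit values. Wen et al. (2020) analyze planning with such exit profiles. An exponential dependence on the number of exits is familiar from this work, which treats fixed local rewards. Our routines fix only the result distribution and retain the choices needed to serve every weight vector. The rounding in Lemma 2 uses two standard devices: geometric grids, as for approximate Pareto curves (Papadimitriou and Yannakakis 2000), and barycentric spanners (Awerbuch and Kleinberg 2008).

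Our hierarchies are recursive MDPs with acyclic call graphs. Etessami and Yannakakis (2015) proved that termination problems are undecidable for multi-exit recursive MDPs. We borrow their device of choosing a word during the calls and running a probabilistic automaton on it during the returns. Single-exit models are solved by linear programs (Etessami et al. 2019), and Lemma 1 is an average-reward form of that observation.

Hahn et al. (2022) summarize the call stack by exit values, as our functions $V_x(\lambda)$ do. They also show that hierarchical MDPs can be exponentially smaller than flat ones. Theorem 2 gives a separation from all sound RDI hierarchies, a class that contains both the flat and the single-exit ones, and it holds for approximation on random tasks. Liberatore (2004) bounds the size of succinct policies under a complexity assumption. Our bound is unconditional, but concerns a narrower class of representations.

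The update (6) follows Turakainen's (1969) method of shrinking a linear recurrence toward the uniform distribution. Recursive amplification of a small bias is in the spirit of Valiant (1984). The link between linear programs and nonnegative rank is due to Yannakakis (1991), and its approximate form to Braun et al. (2015). The rank bound itself comes from Kothari et al. (2022). Pelleriti and Pokutta (2026) have since proved exponential bounds for both linear and semidefinite formulations of constraint satisfaction. We prove no new rank bound. Our contribution in Sect. 4 is to realize a hard polytope, up to a small error, as the gain vectors of a small hierarchy with three terminal states.

## 6 Conclusions and future work

For tabular hierarchies with exact models, RDI cannot always be enforced at polynomial cost. Under the assumptions of Theorem 1, subtasks with two terminal states can be redesigned at a cost that is polylogarithmic in the horizon. With $e\ge3$ terminal states, the worst-case dependence on the horizon is $H^{\Theta(e)}$, and a much smaller RDI hierarchy can lose almost all of the reward.

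We have not determined the constant in this exponent, or whether the polynomial dependence on $L$ is needed for two terminal states. The lower bound does not apply to unsafe abstractions or to general value-function approximation. It would also be useful to find conditions, weaker than RDI and checkable by a designer, under which subtasks with many terminal states can still be optimized separately.

## References

Awerbuch, B., & Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, *74*(1).

Braun, G., Fiorini, S., Pokutta, S., & Steurer, D. (2015). Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, *40*(3).

Dietterich, T. (2000). Hierarchical reinforcement learning with the MAXQ value function decomposition. *Journal of Artificial Intelligence Research*, *13*.

Etessami, K., Wojtczak, D., & Yannakakis, M. (2019). Recursive stochastic games with positive rewards. *Theoretical Computer Science*, *777*.

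Etessami, K., & Yannakakis, M. (2015). Recursive Markov decision processes and recursive stochastic games. *Journal of the ACM*, *62*(2).

Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, *259*.

Hahn, E. M., Perez, M., Schewe, S., Somenzi, F., Trivedi, A., & Wojtczak, D. (2022). Recursive reinforcement learning. In *Proceedings of NeurIPS*. arXiv:2206.11430.

Hauskrecht, M., Meuleau, N., Kaelbling, L., Dean, T., & Boutilier, C. (1998). Hierarchical solution of Markov decision processes using macro-actions. In *Proceedings of UAI*.

Kothari, P., Meka, R., & Raghavendra, P. (2022). Approximating rectangles by juntas and weakly exponential lower bounds for LP relaxations of CSPs. *SIAM Journal on Computing*, *51*(2). arXiv:1610.02704.

Liberatore, P. (2004). On polynomial sized MDP succinct policies. *Journal of Artificial Intelligence Research*, *21*.

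Mehta, N., Natarajan, S., Tadepalli, P., & Fern, A. (2008). Transfer in variable-reward hierarchical reinforcement learning. *Machine Learning*, *73*, 289–312.

Papadimitriou, C., & Yannakakis, M. (2000). On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS*.

Parr, R. (1998). Flexible decomposition algorithms for weakly coupled Markov decision problems. In *Proceedings of UAI*.

Pelleriti, N., & Pokutta, S. (2026). Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

Puterman, M. L. (1994). *Markov decision processes*. New York: Wiley.

Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain k-CSPs. In *Proceedings of FOCS*.

Seri, S., & Tadepalli, P. (2002). Model-based hierarchical average reward reinforcement learning. In *Proceedings of ICML*.

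Turakainen, P. (1969). Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society*, *21*.

Valiant, L. (1984). Short monotone formulae for the majority function. *Journal of Algorithms*, *5*(3).

Wen, Z., Precup, D., Ibrahimi, M., Barreto, A., Van Roy, B., & Singh, S. (2020). On efficiency in hierarchical reinforcement learning. In *Proceedings of NeurIPS*.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, *43*(3).
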